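# False Alarms as Exploration for Bandit Feedback in Non-stationary Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Change-point based bandit policies combine a stationary bandit, a detector on each arm, and forced exploration. We ask whether the false alarms of the detector can replace the forced exploration. We answer this for Thompson sampling with per-arm restarts, in Bernoulli environments with $A$ arms, $K$ stationary segments and gaps bounded from below. With forced exploration rate $\alpha$ and the restarted Bayesian online change-point detector at a constant hyper-parameter $\eta$, the regret is at most
$$T^{o(1)}\Big((\alpha+\eta)T+\frac{K}{\alpha+\eta^{A-1}}\Big),$$
and these exponents cannot be improved. Without forced exploration, the best tuning gives $K^{1/A}T^{1-1/A+o(1)}$. No per-arm detector that reacts to overwhelming evidence has a better exponent when $K\ge\sqrt T$. The same holds for every $K\ge3$ if its false alarms do not come in bursts. Forced exploration can therefore be dropped with two arms, while from three arms on its removal costs a power of $T/K$.

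**Keywords:** Non-stationary multi-armed bandits, Bayesian online change-point detection, Thompson sampling, forced exploration.

## 1. Introduction and related work

In a piece-wise stationary bandit, a discarded arm may become optimal without any visible sign. A policy must keep returning to such arms, which forces a regret of order $\sqrt T$ even with two break-points (Garivier and Moulines (2011)). Policies differ in the mechanism that makes them return.

**Passively adaptive policies.** Discounting and sliding windows erase the data of an idle arm as time passes (Garivier and Moulines (2011); Trovò et al. (2020)). Gerogiannis et al. (2024) show that restarting all arms together at random times is order optimal under geometric change-points. These mechanisms act on arms that are not being played.

**Actively adaptive policies.** Here a detector triggers the restarts. Liu et al. (2018), Cao et al. (2019), Besson et al. (2022) and Huang et al. (2025) obtain regret $\sqrt{KT}$ up to logarithms, under conditions on the spacing of the changes. All of them add forced exploration, which Li et al. (2024) let decay over time. Auer et al. (2019) need no spacing condition, but schedule explicit checks of the discarded arms. Mukherjee and Maillard (2019) avoid forced exploration by assuming that all arms change together.

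Alami (2022) pairs Thompson sampling with the restarted Bayesian online change-point detector (`RBOCPD`) of Alami et al. (2020), and restarts only the arm that raises the alarm. He argues informally that these two components cannot handle local changes alone, and adds forced exploration. As in the other analyses, the detector is tuned to make false alarms unlikely.

Under Thompson sampling, however, a false alarm has a useful side effect. The restarted arm draws its next index from the prior, so it may lose to a discarded arm. This suggests our question: *how small can the regret be if false alarms are the only added exploration?* To our knowledge it has not been studied.

**Other restricted classes of policies.** Gore and Kalyanakrishnan (2026) study stationary bandits in which an index depends only on its own arm and stays frozen between pulls. They show that pull rates compose down the ranking of the arms, which rules out polylogarithmic regret. Our lower bound also rests on a composition of rates. Their embedding argument does not apply here, because Thompson sampling redraws every index in every round.

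**Contributions and outline.** We show that false alarms at rate $\eta$ cost as much as forced exploration at rate $\eta$, but explore like forced exploration at rate $\eta^{A-1}$. To our knowledge, this gives the first sublinear regret bound for per-arm restarts under local changes without forced exploration. It needs no spacing condition. We then prove a matching lower bound over a wide class of detectors. For $A\ge3$, it is polynomially larger than the lower bounds that hold for general policies.

Section 2 gives the model and Section 3 the framework. Section 4 states the results and Section 5 concludes. The proofs are in the appendices.

## 2. The piece-wise stationary bandit problem

There are $A\ge2$ arms and $T$ rounds. The means $\mu_{a,t}$ are fixed in advance. In round $t$, the agent plays an arm $A_t$ and receives an independent reward of mean $\mu_{A_t,t}$. Let $\mu^\star_t=\max_a\mu_{a,t}$. For $K\le T$, we write $\mathcal E(K,\varepsilon)$ for the set of environments satisfying three assumptions.

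**Assumption 1** (Bernoulli rewards). *The rewards are Bernoulli, with $\varepsilon\le\mu_{a,t}\le1-\varepsilon$.*

**Assumption 2** (Abrupt changes). *The rounds split into at most $K$ intervals, called segments, on which all means are constant.*

**Assumption 3** (Detectability). *Every non-zero gap $\mu^\star_t-\mu_{a,t}$ and every non-zero jump $|\mu_{a,t+1}-\mu_{a,t}|$ is at least $\varepsilon$.*

Segments may be arbitrarily short, and a break-point may affect any subset of the arms.

**Regret minimization.** The regret is $\mathcal R_T=\mathbb E\sum_{t\le T}(\mu^\star_t-\mu_{A_t,t})$. If $M$ is the expected number of sub-optimal pulls, then $\varepsilon M\le\mathcal R_T\le M$. We write $\mathcal R_T(K,\varepsilon)$ for the supremum of $\mathcal R_T$ over $\mathcal E(K,\varepsilon)$.

We keep $A$ and $\varepsilon$ fixed and let $T\to\infty$. The notation $x\lesssim y$ means $x\le T^{o(1)}y$, uniformly in $K$, the tuning and the environment. Positive constants $c,C$ do not depend on these either.

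## 3. The framework of Thompson sampling with local restarts

### 3.1. Subroutine bandit

The *buffer* of arm $a$ is the list of its rewards since its last restart. It has length $N_a$ and sum $S_a$. The period between two restarts of an arm is a *cycle*. In each round, the arms draw independent indices
$$I_a\sim\mathrm{Beta}(S_a+1,\ N_a-S_a+1).$$

### 3.2. Change-point detectors

A *detector* is a stopping rule that reads the buffer after each new reward and may raise an alarm. It may use fresh randomness in each cycle, differ between arms, and depend on $T,K,\varepsilon$ and $\alpha$. It sees neither the current round nor the other arms. We write $\tau\ge1$ for its alarm time from an empty buffer. The symbols $\mathbb P_\theta$ and $\mathbb E_\theta$ refer to i.i.d. rewards of mean $\theta$.

Let $p_\theta(x)$ be the Bernoulli likelihood of a binary word $x$ of length $N$ and sum $S$. The Laplace predictor gives this word the probability
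$$\mathtt{Lp}(x)=\int_0^1p_\theta(x)\,d\theta=\frac{1}{(N+1)\binom NS}.$$
With a constant hyper-parameter $\eta$, the detector of Alami et al. (2020) raises an alarm as soon as
$$\eta\,\mathtt{Lp}(x_1\dots x_s)\,\mathtt{Lp}(x_{s+1}\dots x_N)>\mathtt{Lp}(x_1\dots x_N)\quad\text{for some }1\le s<N.\tag{1}$$
We call this deterministic rule `RBOCPD`$(\eta)$. The parameter $\eta$ plays the role of the constant hazard rate of Adams and MacKay (2007).

Our lower bound covers a much larger class. Fix a constant $D\ge2$.

**Definition 1** (Responsive detector). *A detector is responsive if, whenever it keeps a buffer of length $N\le T$ without an alarm, the average of the last $n$ rewards is within $D\sqrt{(\log T)/n}$ of $S/N$ for every $n\le N$.*

This only requires an alarm when the evidence for a change is overwhelming. Any further alarms are allowed. For a suitable $D$, the class contains `RBOCPD` with any hyper-parameters above a fixed negative power of $T$. It also contains the generalized likelihood ratio test with any threshold $\mathcal O(\log T)$. Both facts follow from the proof of Theorem 2(a).

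### 3.3. Application of the framework

**Algorithm 1** Thompson sampling with local restarts (Alami (2022))

**Require:** a detector for each arm, and a forced exploration rate $\alpha\in[0,1/2]$.

Start with empty buffers. For $t=1,\dots,T$:

1. Draw the indices $I_1,\dots,I_A$.
2. With probability $\alpha$, the round is *forced* and $A_t$ is uniform. Otherwise $A_t=\arg\max_aI_a$.
3. Append the reward to the buffer of $A_t$.
4. If the detector of $A_t$ raises an alarm, empty the buffer of $A_t$.

## 4. Performance Analysis

Theorem 1 bounds the regret for all $\alpha$ and $\eta$. It relies on Theorem 2, which controls the false alarm rate from both sides. Theorem 3 gives the lower bounds.

**Theorem 1** (Regret upper bound). *For every $\varepsilon>0$, $\alpha\in[0,1/2]$ and $\eta\in[1/T,1/2]$, Algorithm 1 with* `RBOCPD`$(\eta)$ *satisfies*
$$\mathcal R_T(K,\varepsilon)\lesssim(\alpha+\eta)T+\frac{K}{\alpha+\eta^{A-1}}.$$

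**Remark 1.** The hidden factor is $\exp(\mathcal O(\log^{2/3}T))$. The algorithm does not need to know $\varepsilon$.

**Theorem 2** (False alarm control). *Let $\eta\in[1/T,1/2]$, $\theta\in[\varepsilon,1-\varepsilon]$ and $u=\lceil2\log^4T\rceil$. For large $T$,* `RBOCPD`$(\eta)$ *has the following properties.*

*(a) It is responsive with $D=2$, and it raises no alarm on a buffer of zeros.*

*(b) For $1\le n\le T$, we have $\mathbb P_\theta(\tau\le n)\le Cn\eta\log^2T$.*

*(c) From any buffer of length at most $T-u$, the next $u$ rewards of mean $\theta$ cause an alarm with probability at least $c\eta/\log^2T$.*

*Consequently, for $1\le n\le T$,*
$$\min\{n,1/\eta\}\lesssim\mathbb E_\theta[\tau\wedge n]\lesssim\min\{n,1/\eta\}.\tag{2}$$

We call a family of detectors *steady* if
$$\mathbb E_\theta[\tau\wedge n]\gtrsim\min\{n,\ \mathbb E_\theta[\tau\wedge T]\}\quad\text{for all }n\le T\text{ and }\theta\in[1/2,3/4].$$
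This excludes long bursts of alarms separated by long silences. By (2), `RBOCPD`$(\eta)$ is steady. So is any detector whose false alarm probability over the horizon is at most $1/2$.

**Theorem 3** (Regret lower bound). *For every $\beta>0$ there is $\varepsilon=\varepsilon(A,D,\beta)>0$ such that the following holds for large $T$, all $3\le K\le T$ and all $\alpha\in[0,1/2]$.*

*(i) With any responsive detectors, and reading $K/0$ as $\infty$,*
$$\mathcal R_T(K,\varepsilon)\ge T^{-\beta}\Big(\alpha T+\min\Big\{\frac K\alpha,\ K^{1/A}T^{1-1/A},\ K\sqrt T\Big\}\Big).$$

*(ii) If the detectors are also steady, the term $K\sqrt T$ can be removed from the minimum.*

*(iii) With* `RBOCPD`$(\eta)$ *and $\eta\in[1/T,1/2]$,*
$$\mathcal R_T(K,\varepsilon)\ge T^{-\beta}\min\Big\{T,\ (\alpha+\eta)T+\frac K{\alpha+\eta^{A-1}}\Big\}.$$

The term $K\sqrt T$ plays no role once $K\ge T^{(A-2)/(2A-2)}$. This covers every $K$ when $A=2$, and every $A$ when $K\ge\sqrt T$. Setting $\alpha=0$ in Theorems 1 and 3 answers our question.

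**Corollary 1** (Optimal regret without forced exploration). *With $\alpha=0$ and* `RBOCPD`$(\eta)$ *at $\eta=\frac12(K/T)^{1/A}$, we have for every $\varepsilon>0$*
$$\mathcal R_T(K,\varepsilon)\le K^{1/A}\,T^{1-1/A+o(1)}.$$
*If $K\ge\max\{3,T^{(A-2)/(2A-2)}\}$, no responsive detectors improve this bound by a factor $T^\beta$, with a fixed $\beta>0$, for all $\varepsilon$. Among steady responsive detectors, the same is true for every $K\ge3$.*

**Discussion 1** (Origin of the exponent). Informally, exploration travels down the ranking one arm at a time. The best arm restarts at rate $\eta$, so the second arm is played at rate $\eta$. The third arm is still hidden behind the concentrated posterior of the second. That posterior is reset once in $1/\eta$ of its own pulls, so the third arm is played at rate $\eta^2$. The last arm waits $\eta^{-(A-1)}$ rounds.

A general detector has more options. It can emit bursts of alarms, or restart a poor arm just before Thompson sampling abandons it. Most of the proof of Theorem 3 is spent on these options.

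**Discussion 2** (The value of forced exploration). For $K\ge\sqrt T$, the best regret at rate $\alpha$ has the exponents of
$$\alpha T+\min\{K/\alpha,\ K^{1/A}T^{1-1/A}\}.$$
It is attained by $\eta=1/T$ or by the tuning of Corollary 1. A rate below $(K/T)^{1-1/A}$ therefore brings no polynomial gain. A rate of order $\sqrt{K/T}$ gives $T^{o(1)}\sqrt{KT}$, which false alarms alone match only when $A=2$.

## 5. Conclusion and Future Works

Under Thompson sampling with local restarts, false alarms alone give regret $K^{1/A}T^{1-1/A+o(1)}$. The restarted Bayesian detector attains this rate, and its exponent is optimal in the sense of Corollary 1.

Our results are asymptotic, assume fixed gaps, and use $K$ for tuning. For $A\ge3$ and $K<T^{(A-2)/(2A-2)}$, we do not know whether detectors that are not steady can do better. The rate for vanishing gaps also remains open, as does the case of detectors that keep memory across restarts.

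## Appendix A. Preliminary lemmas

Throughout the appendices, $T$ is large and the detectors are responsive. We write $F$ for the total number of alarms. For $I\sim\mathrm{Beta}(S+1,N-S+1)$, we use the classical identity
$$\mathbb P(I>y)=\mathbb P\big(\mathrm{Bin}(N+1,y)\le S\big).\tag{3}$$
Set $m(\delta)=\lceil(D+4)^2\delta^{-2}\log T\rceil$ and $m_0=m(\varepsilon/3)$.

**Lemma 1** (Long buffers are accurate). *There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le T^{-5}$ on which the following holds in every round and for every $\delta>0$. If $N_a\ge m(\delta)$, then both $S_a/N_a$ and $I_a$ are within $\delta$ of the average of the means at the last $m(\delta)$ pulls of $a$.*

*Proof.* Let $\mathcal G$ be the event that:

- any $n$ consecutive rewards of an arm have an average within $2\sqrt{(\log T)/n}$ of the average of their means;
- every index with $N_a\ge1$ is within $2\sqrt{(\log T)/N_a}$ of $S_a/N_a$.

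There are at most $2AT^2$ such conditions, and each fails with probability at most $2T^{-8}$. For the first kind this is the Azuma–Hoeffding inequality. For the second it is Hoeffding's inequality applied to (3). The claim follows by adding these two errors to the one in Definition 1. ∎

All counts below are at most $T$, so $\mathcal G^c$ contributes at most $T^{-4}$ to their expectations. We omit these contributions.

Call a buffer *regular* if $N<m_0$ or $S/N\in[\varepsilon/2,1-\varepsilon/2]$. On $\mathcal G$, all buffers are regular. For a regular buffer, (3) and Markov's inequality give $\mathbb P(I\le x)\le x(N+1)/(S+1)\le xm_0$. By symmetry,
$$\mathbb P\Big(I>\frac1{2m_0}\Big)\ge\frac12\qquad\text{and}\qquad\mathbb P\Big(I<1-\frac1{2m_0}\Big)\ge\frac12.\tag{4}$$

A buffer is *$\theta$-pure* if all its rewards were drawn with mean $\theta$. A round is *open for $a$ at level $y$* if it is not forced and all indices other than $I_a$ are at most $y$. The next lemma adapts the waiting-time argument of Agrawal and Goyal (2012, 2013).

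**Lemma 2** (Waiting times). *Condition on the past at the start of a cycle of arm $a$. Let $w_n$ be the expected number of rounds of this cycle that are open for $a$ at level $y$ while its buffer is $\theta$-pure of length $n$.*

*(i) If $\theta\ge y$, then $w_n\le(n+1)/(1-y)$.*

*(ii) If $\theta=\frac12$, $y=\frac12+d$, $0\le d\le\frac14$ and $nd^2\le\nu^2\log T$ with $0<\nu\le1$, then $w_n\le1+4(n+1)T^{9\nu}$.*

*Proof.* Let $\phi_y$ and $\Phi_y$ be the mass function and the distribution function of $\mathrm{Bin}(n,y)$. The cycle reaches a given $\theta$-pure word $x$ with probability at most $p_\theta(x)$. If $x$ has sum $s$, then by (3) each open round leads to a pull of $a$ with conditional probability at least $\mathbb P(I_a>y)\ge(1-y)\Phi_y(s)$. Hence
$$w_n\le\sum_{s=0}^n\phi_\theta(s)\min\Big\{T,\frac1{(1-y)\Phi_y(s)}\Big\}.$$

For (i), the function $1/\Phi_y$ is decreasing, so the sum can only grow if $\theta$ is replaced by $y$. Then use $\phi_y\le\Phi_y$.

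For (ii), the values $s<n/2-\sqrt{n\log T}$ have total probability at most $T^{-2}$ and contribute at most $1$. For the other values,
$$\frac{\phi_{1/2}(s)}{\phi_y(s)}=(1-4d^2)^{-n/2}\Big(\frac{1+2d}{1-2d}\Big)^{n/2-s}\le e^{3nd^2+6d\sqrt{n\log T}}\le T^{9\nu}.$$
We conclude with $\phi_y\le\Phi_y$ and $1-y\ge1/4$. ∎

**Lemma 3** (Counting alarms). *Suppose that arm $a$ has mean $\theta$ throughout a fixed interval, in which it receives $U_a$ pulls and raises $F_a$ alarms. Then for every $n\ge1$,*
$$\mathbb E[F_a]\;\mathbb E_\theta[\tau\wedge n]\le\mathbb E[U_a]+n.$$

*Proof.* Each alarm starts a cycle. Give the $j$-th of these cycles its own infinite sequence of rewards of mean $\theta$ and its own detector randomness. Let $\tau_j$ be the resulting alarm time. The event $\{F_a\ge j\}$ is independent of $\tau_j$, so the left side equals $\mathbb E\sum_{j\le F_a}(\tau_j\wedge n)$. All these cycles but the last end inside the interval, so the sum is at most $U_a+n$. ∎

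## Appendix B. Proof of Theorem 2

**Part (a).** Let $\hat p(x)=\max_\theta p_\theta(x)$. Then $\hat p(x)/(N+1)\le\mathtt{Lp}(x)\le\hat p(x)$. Write a kept buffer as $x=x'x''$, where $x''$ has length $1\le n<N$ and average $\bar x''$. Since (1) fails,
$$\log\frac{\hat p(x')\hat p(x'')}{\hat p(x)}\le\log\frac{T^2}\eta\le3\log T.$$
The left side is at least $n\,\mathrm{kl}(\bar x'',S/N)$, which is at least $2n(\bar x''-S/N)^2$ by Pinsker's inequality. This proves responsiveness.

On a buffer of zeros, (1) reads $\eta(N+1)>(s+1)(N-s+1)$, which is false.

**Part (b).** Call a word of length $j$ *typical* if its sum is within $2\sqrt{j\log T}$ of $j\theta$. With probability at least $1-2T^{-6}$, all blocks of consecutive rewards among the first $T$ are typical.

Binomial point probabilities are at most $C/\sqrt N$, so every word of length $N$ satisfies
$$\frac{p_\theta(x)}{\mathtt{Lp}(x)}=(N+1)\,\mathbb P\big(\mathrm{Bin}(N,\theta)=S\big)\le C\sqrt N.\tag{5}$$

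Fix $s$ and a power of two $j$. Let $E$ be the event that $s+j\le\tau<s+2j$, that (1) holds at time $\tau$ with the split $s$, and that $x_1\dots x_s$ and $x_{s+1}\dots x_{s+j}$ are typical. Let $Q$ be the law under which $x_1\dots x_s$ and $x_{s+1}x_{s+2}\dots$ are independent, each with law $\mathtt{Lp}$.

By (1) and (5), each stopped word $x$ in $E$ satisfies $p_\theta(x)\le C\eta\sqrt{s+2j}\,Q(x)$. Under $Q$, the sums of the two blocks are independent and uniform on $\{0,\dots,s\}$ and $\{0,\dots,j\}$. Summing over the stopped words gives
$$\mathbb P_\theta(E)\le C\eta\sqrt{s+2j}\;Q(E)\le C\eta\sqrt{s+2j}\;\frac{25\log T}{\sqrt{sj}}\le C'\eta\log T.$$
Now sum over $s<n$ and the $\mathcal O(\log T)$ values of $j$.

**Part (c).** Let $w=\lceil\log^4T\rceil$, and let $v$ be the least integer with $(1-\theta)^v\le\eta/\log^2T$. Then $v=\mathcal O(\log T)$ and $w+v\le u$. With probability at least $\varepsilon\eta/(2\log^2T)$, the next $w$ rewards form a typical word and the following $v$ rewards are zeros.

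Suppose that this happens and that no alarm occurs before the last zero. Let $x$ be the buffer just before the zeros. It has length $N\ge w$, and part (a) gives $|S/N-\theta|\le4\log^{-3/2}T$. Therefore
$$\frac{\mathtt{Lp}(x0^v)}{\mathtt{Lp}(x)}=\prod_{i=0}^{v-1}\frac{N-S+1+i}{N+2+i}\le\big(1-\theta+\mathcal O(\log^{-3/2}T)\big)^v\le\frac{2\eta}{\log^2T}<\frac\eta{v+1}.$$
Since $\mathtt{Lp}(0^v)=1/(v+1)$, condition (1) holds at the last zero.

Finally, the lower bound in (2) follows from (b) and $\tau\ge1$. The upper bound follows by applying (c) to successive groups of $u$ rewards. ∎

## Appendix C. Proof of Theorem 1

Set $h=\lceil\log^{1/2}T\rceil$, $k=\lceil\log^{2/3}T\rceil$ and $W=A(u+k)$. A window of $W$ rounds *succeeds for arm $a$* if $a$ is played in it, or if some buffer is irregular at the start of one of its rounds.

**Lemma 4** (Alarms reach every arm). *There is $p\gtrsim\alpha+\eta^{A-1}$ such that every window inside a segment succeeds for any given arm with probability at least $p$, conditionally on the past.*

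*Proof.* Fix the arm $a$. Forced exploration gives success with probability at least $\alpha/A$, which suffices if $\alpha W\ge1$. Otherwise, the window has no forced round with probability at least $1/4$. We condition on this and prove a bound $\gtrsim\eta^{A-1}$.

Draw in advance the successive rewards that each arm $a'\ne a$ would give in the window. Consider the event that, for every such arm, the first $u$ rewards contain an alarm and the $k$ rewards after the first alarm are zeros. By Theorem 2(c) and independence between arms, its probability is at least
$$\big(c\eta\varepsilon^k/\log^2T\big)^{A-1}\gtrsim\eta^{A-1}.$$
Condition on rewards in this event. The indices are still fresh posterior draws.

Call $a'$ *spent* when its buffer consists of those $k$ zeros. By Theorem 2(a), it becomes spent after at most $u+k$ pulls. Call a round *calm* if $S_{a'}<h$ for all $a'\ne a$.

Consider a round that is not calm and has regular buffers. Some $a'\ne a$ has $S_{a'}\ge h$, and regularity gives $S_{a'}/N_{a'}\ge h/m_0$. Put $z=h/(4m_0)$, so that $(N_{a'}+1)z\le S_{a'}/2$. By (3) and the Chernoff bound,
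$$\mathbb P(I_{a'}\le z)\le e^{-h/6}.$$
A spent arm has an index above $z$ with probability at most $e^{-kz}\le\exp(-c\log^{1/6}T)$. Both probabilities are $o(1/W)$. So with probability at least $1/2$, no spent arm is played in any such round of the window.

The arms other than $a$ can receive at most $(A-1)(u+k)<W$ pulls before they are all spent. Hence, with probability at least $1/2$, the window succeeds or contains a calm round.

Consider the first calm round. If a buffer is irregular, the window succeeds. Otherwise, (4) gives $I_a>1/(2m_0)$ with probability at least $1/2$. Each other index is stochastically smaller than $\mathrm{Beta}(h,1)$, so it is below $1/(2m_0)$ with probability at least $(2m_0)^{-h}$. Thus $a$ is played in this round with probability at least $\frac12(2m_0)^{-h(A-1)}\gtrsim1$. ∎

We now bound the regret. Apply Lemma 3 to each arm and each segment, with $n=\lfloor1/\eta\rfloor$. By (2),
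$$\mathbb E[F]\lesssim\eta T+K.$$

In each segment, fix an optimal arm $a^\star$ of mean $\mu^\star$ and set $y=\mu^\star-\varepsilon/2$. We split the sub-optimal pulls into four kinds.

1. *The round is forced.* There are $\alpha T$ such rounds in expectation.

2. *The played arm has a buffer shorter than $m_0$, or fewer than $m_0$ earlier pulls in the segment.* There are at most $m_0(F+A+AK)$ such rounds.

3. *Arm $a^\star$ has fewer than $m_0$ earlier pulls in the segment.* Cut the segment into windows of $W$ rounds and a shorter remainder. On $\mathcal G$, each successful window contains a pull of $a^\star$. By Lemma 4, there are at most $KW(m_0/p+1)$ such rounds in expectation, over all segments.

4. *None of the above.* On $\mathcal G$, Lemma 1 puts the played index below $y$, so all indices are below $y$. Lemma 1 applied to $a^\star$ then forces $N_{a^\star}<m_0$. The current cycle of $a^\star$ therefore began with an alarm in this segment, and its buffer is $\mu^\star$-pure. The round is open for $a^\star$ at level $y$. By Lemma 2(i), there are at most $(m_0^2/\varepsilon)\,\mathbb E[F]$ such rounds in expectation.

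Adding the four bounds and using $\mathcal R_T\le M$ proves the theorem. ∎

## Appendix D. Proof of Theorem 3

As in Garivier and Moulines (2011), we hide temporary improvements in a poor arm. Steps 1 to 3 bound the exploration that reaches this arm from the arms above it. Step 4 bounds the exploration produced by its own detector.

### Set-up

We may assume $\beta\le1$. Put $\nu=\beta/10$, $\ell=\lceil1/\nu\rceil$ and
$$\delta_0=\frac1{12A},\qquad\delta_i=\frac{\nu\,\delta_{i-1}}{5A(D+4)},\qquad\varepsilon=\delta_\ell.$$

Let $\rho T$ be the supremum of $M$ over $\mathcal E(K,\varepsilon)$, so that $\mathcal R_T(K,\varepsilon)\ge\varepsilon\rho T$. The bound $M\le\rho T$ also holds for mixtures of such environments. We have
$$\rho\ge\alpha/2\qquad\text{and}\qquad\rho T\ge K/2.\tag{6}$$
The first inequality counts forced rounds. For the second, draw a new unique optimal arm uniformly in each of the first $K$ rounds, with mean $3/4$ against $1/4$.

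If $\rho>T^{-\nu}$, all three claims hold. So we assume $\rho\le T^{-\nu}$.

Cut time into $J=\lfloor(K-1)/2\rfloor$ blocks of length $B=\lfloor T/J\rfloor$ and a remainder. Then $K/4\le J\le K/2$, and (6) gives $B\ge T^\nu/2$. In our environments, each block contains at most one *pulse*, meaning an interval on which one arm has a raised mean. They therefore have at most $K$ segments.

We now choose the gap. For the detector of arm 1, the numbers
$$\pi_i=\mathbb P_{1/2}\big(\tau>m(\delta_i)\big)+1/T$$
lie in $[1/T,2]$. Hence some $i\in\{1,\dots,\ell\}$ satisfies
$$\pi_{i-1}\le(2T)^\nu\pi_i.\tag{7}$$
Fix this $i$ and set
$$\delta=\delta_i,\qquad m=m(\delta_i),\qquad m_-=m(\delta_{i-1}),\qquad\theta_a=\tfrac12+3(a-1)\delta\quad(1\le a\le A+1).$$
All $\theta_a$ lie in $[1/2,3/4]$. The definition of $\delta_i$ gives $m_-<m$ and
$$m_-(3A\delta)^2\le\nu^2\log T.\tag{8}$$

### Step 1: alarms cause sub-optimal pulls

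Consider an environment of $\mathcal E(K,\varepsilon)$ with a unique optimal arm in every round. In the round after an alarm, the restarted arm has a uniform index. Suppose that all buffers are regular.

If the restarted arm is optimal, (4) shows that it loses to any given other arm with probability at least $1/(4m_0)$. If it is sub-optimal, it beats the optimal arm with at least the same probability. The round is not forced with probability at least $1/2$. Thus $M\ge(\mathbb E[F]-2)/(8m_0)$, and
$$\mathbb E[F]\lesssim\rho T.\tag{9}$$

### Step 2: cycles are long on average

We show that the detector of each arm $a\ge2$ satisfies
$$\mathbb E_{\theta_a}[\tau\wedge B]\gtrsim1/\rho.\tag{10}$$

Give arm $a$ the mean $1/4$ and all other arms the mean $1/8$. Let $\Lambda=\lfloor B/2\rfloor$. Independently in each block, with probability $1/2$, raise arm $a$ to $\theta_a$ for $\Lambda$ rounds. The pulse starts uniformly among the first $\Lambda$ rounds of the block. Given the past, a pulse starts in any given round with probability at most $1/\Lambda$.

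Call a round *bad* if, at its start, $N_a<10m$ or arm $a$ has fewer than $m$ pulls in the current block. Arm $a$ is always optimal, so each bad round is either a sub-optimal pull or one of at most $10m(F+1)+m(J+1)$ pulls of $a$. By (6) and (9), there are $\lesssim\rho T$ bad rounds in expectation.

The expected number of pulses starting in a bad round is therefore $\lesssim\rho T/\Lambda$, which is $o(J)$ since $\rho\le T^{-\nu}$. In expectation, $J/2-o(J)$ pulses start in other rounds.

At the start of such a pulse, on $\mathcal G$, the buffer has length at least $10m$ and average at most $1/4+\delta$. If it survived $m$ pulls inside the pulse, its average would be at most $1/4+\delta+1/10<\theta_a-\delta$. This contradicts Lemma 1. So every pull of $a$ in this pulse after the first $m$ belongs to a cycle started by an alarm inside the pulse.

The expected number of these pulls is at least
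$$\big(J/2-o(J)\big)(\Lambda-m)-\rho T\ge T/10.$$
A cycle started inside a pulse contributes at most $\mathbb E_{\theta_a}[\tau\wedge B]$ of them in conditional expectation. Hence $\mathbb E[F]\,\mathbb E_{\theta_a}[\tau\wedge B]\ge T/10$, and (9) gives (10).

We can now choose $r\lesssim\rho$ and $n\le T$ such that
$$\mathbb E_{\theta_a}[\tau\wedge n]\gtrsim1/r\qquad\text{for all }a\ge2.\tag{11}$$

- For claim (i), take $(r,n)=(\rho,B)$.
- For claim (ii), take $(r,n)=(\rho,\lceil1/\rho\rceil)$. Then (11) follows from (10) and steadiness.
- For claim (iii), take $(r,n)=(\eta,\lfloor1/\eta\rfloor)$. Then (2) gives (11), and (2) with (10) gives $\eta\lesssim\rho$.

### Step 3: exploration decays down the ranking

From now on, each arm $a\ge2$ has the constant mean $\theta_a$. Arm 1 has mean $\theta_1=1/2$ outside the pulses and $\theta_{A+1}$ inside them.

Let $L=\lceil4\rho T/J\rceil$. Cut each block into $H=\lfloor B/L\rfloor$ *slots* of length $L$ and a remainder. By (6) and $\rho\le T^{-\nu}$, the number $H$ is of order $1/\rho$. Independently in each block, with probability $1/2$, one uniformly chosen slot is a pulse.

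Let $U_a$ and $F_a$ count the pulls and the alarms of arm $a$. For $a<A$, let $V_a$ count the non-forced rounds in which $a$ is played with $I_a\le\theta_a+\delta$.

In such a round, all indices are at most $\theta_a+\delta<\theta_{a+1}-\delta$. On $\mathcal G$, arm $a+1$ then has a buffer shorter than $m$, and the round is open for it at level $\theta_a+\delta$. Lemma 2(i) gives
$$\mathbb E[V_a]\lesssim1+\mathbb E[F_{a+1}].\tag{12}$$

For $2\le a<A$, Lemma 1 shows that each pull of $a$ is forced, or is counted in $V_a$, or is made with a buffer shorter than $m$. Thus
$$\mathbb E[U_a]\le\alpha T+\mathbb E[V_a]+m(1+\mathbb E[F_a]).$$
Combining this with Lemma 3, (11) and (12),
$$\mathbb E[F_a]\lesssim r\big(\alpha T+n+\mathbb E[F_{a+1}]+\mathbb E[F_a]\big).$$
Since $r\lesssim T^{-\nu}$, the last term can be absorbed into the left side. Lemma 3 also gives $\mathbb E[F_A]\lesssim rT$. Descending to $a=2$ and applying (12) once more, we obtain
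$$\mathbb E[V_1]\lesssim Z,\qquad\text{where }Z=\alpha T+r^{A-1}T+rn+K.\tag{13}$$

### Step 4: arm 1 is played in few slots

A slot of a pulse-free block is *busy* if arm 1 is played in it, and *idle* otherwise. The buffer of arm 1 is *light* if it is $\frac12$-pure and has length at most $m_-$. A pull of arm 1 is *heavy* if it lies in a pulse-free block and the buffer before it is not light.

Take a busy slot that is not the first of its block. Suppose that neither it nor the preceding slot contains a heavy pull. A buffer changes only when its arm is pulled, so the buffer of arm 1 is then light throughout the preceding slot. Therefore
$$\#\{\text{busy slots}\}\le J+2\,\#\{\text{heavy pulls}\}+\frac1L\,\#\{\text{rounds with a light buffer}\}.\tag{14}$$

*Rounds with a light buffer.* Let $y=\theta_A+\delta$. By (8) and Lemma 2(ii), the expected number of these rounds that are open for arm 1 at level $y$ is $\lesssim T^{9\nu}(1+\mathbb E[F])$.

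If such a round is neither open nor forced, the played arm has an index above $y$. On $\mathcal G$, its buffer is shorter than $m$. For arms $a\ge2$ this is Lemma 1, and for arm 1 it holds because the buffer is light. There are at most $m(F+A)$ such rounds.

Adding the forced rounds and using (6) and (9), the last term of (14) has expectation $\lesssim T^{9\nu}\rho T/L\lesssim T^{9\nu}K$.

*Heavy pulls.* Set aside the first $m$ pulls of arm 1 in each block, which number at most $mJ$. On $\mathcal G$, a remaining heavy pull with $N_1\ge m$ is forced or counted in $V_1$. Every other remaining heavy pull has a $\frac12$-pure buffer with $m_-<N_1<m$. Each cycle contains at most $m$ pulls of this last kind.

Let $\Gamma\le T$ be the number of cycles of arm 1 whose first pull lies outside the pulses. Give the $j$-th of them its own sequence of fair coins, used for its rewards outside the pulses, and its own detector randomness. Let $\tau_j$ be the alarm time on that sequence. The event $\{\Gamma\ge j\}$ is independent of $\tau_j$. Hence, for every $x$,
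$$\mathbb E\,\#\{j\le\Gamma:\tau_j>x\}=\mathbb E[\Gamma]\;\mathbb P_{1/2}(\tau>x).$$
By (7), it follows that
$$\mathbb E\,\#\{j\le\Gamma:\tau_j>m_-\}\le(2T)^\nu\big(1+\mathbb E\,\#\{j\le\Gamma:\tau_j>m\}\big).\tag{15}$$
The left side counts every cycle that contains a heavy pull of the last kind.

Among the $\Gamma$ cycles, at most $J$ receive a pull inside a pulse, and at most one is unfinished at time $T$. Every other cycle with $\tau_j>m$ makes a pull with a $\frac12$-pure buffer of length $m$. On $\mathcal G$, that pull is forced or counted in $V_1$. By (13), the right side of (15) is thus $\lesssim T^\nu Z$, and so is the expected number of heavy pulls.

Inserting both estimates into (14),
$$\mathbb E\,\#\{\text{busy slots}\}\lesssim T^{9\nu}Z.\tag{16}$$

### Step 5: a low regret requires many busy slots

Fix a slot and the pulses of all other blocks. Compare the run in which this slot is a pulse with the run in which its block has no pulse. The two runs can be coupled to agree until arm 1 is first played in the slot, or until the slot ends. So the probability that arm 1 is not played in the slot is the same in both.

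A pulse in which arm 1 is not played costs $L$ sub-optimal pulls. The slot is a pulse with probability $1/(2H)$, and its block is pulse-free with probability $1/2$. Summing over the slots,
$$\rho T\ge\frac LH\,\mathbb E\,\#\{\text{idle slots}\}.$$
By the choice of $L$, there are at most $JH/4$ idle slots in expectation. Pulse-free blocks contain $JH/2$ slots in expectation, so at least $JH/4\ge cK/\rho$ are busy. With (16), this gives
$$\frac K\rho\lesssim T^{9\nu}\big(\alpha T+r^{A-1}T+rn+K\big).\tag{17}$$

For claim (i), we have $r=\rho$ and $n\le4T/K$. Considering the largest of the four terms in (17) yields
$$\rho T\gtrsim T^{-9\nu}\min\Big\{\frac K\alpha,\ K^{1/A}T^{1-1/A},\ K\sqrt T,\ T\Big\}.$$
The last entry is redundant because $K\le T$.

For claim (ii), we have $rn\le2\le K$, so the entry $K\sqrt T$ does not arise.

For claim (iii), we have $r=\eta$ and $rn\le1$, so (17) yields
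$$\rho T\gtrsim T^{-9\nu}\min\Big\{T,\ \frac K{\alpha+\eta^{A-1}}\Big\}.$$

In all three cases $\rho\ge\alpha/2$, and in case (iii) also $\rho\gtrsim\eta$. Since $\mathcal R_T(K,\varepsilon)\ge\varepsilon\rho T$ and $9\nu<\beta$, the three claims follow for large $T$. ∎
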